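# Monotone and Separable Graph Functions: The Dimension of Subgraph Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Order embeddings test whether a query graph is a subgraph of a target graph by comparing two vectors coordinate by coordinate. We ask how long these vectors must be for the test to be correct. When the $n$ vertices are labeled, a graph is a set of edges, and $\binom n2$ coordinates are optimal. We prove that without labels the optimal dimension is $\varphi^{\binom n2+o(n^2)}$, where $\varphi$ is the golden ratio.

More generally, we find the optimal exponent for queries with $k$ vertices and targets with $n$ vertices. A lookup table with one coordinate per query attains this exponent exactly when $n/k$ is asymptotically at least $\sqrt2$. For induced subgraphs the optimal dimension is $2^{n+o(n)}$. Finally, the dimension stays exponential even if the test only has to reject pairs that are $\Omega(n^2)$ edge deletions away from containment.

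## 1 Introduction

Finding the graphs in a collection that contain a given pattern is a basic task in chemistry, biology and databases. A popular learning-based approach computes a vector $F(G)$ for every graph, and reports that a query $G$ occurs in a target $H$ when $F(G)\le F(H)$ in all coordinates [3].

Sarangi, Sverdlov, Dym and De [1], in work included in Sverdlov's thesis [2], analyzed this approach for multisets. They call $F$ *monotone and separable* (MAS) if the vector test always agrees with containment. Over a ground set of size $N$, the optimal dimension is $N$.

A graph on $n$ labeled vertices is a subset of the $\binom n2$ vertex pairs, so it fits this theory. In subgraph matching, however, the vertex correspondence is unknown and $F$ must be permutation invariant. This setting lies outside the analysis of [1].

**Question 1.** What is the smallest dimension of a MAS function on unlabeled graphs?

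Learned models are not expected to be exact, and it is reasonable to forgive errors on queries that almost occur in the target.

**Question 2.** How much can be saved by separating only pairs that are far from containment?

### 1.1 Main Results

We answer Question 1 up to lower-order terms in the exponent, and Question 2 up to logarithmic factors in the exponent. Throughout, $\varphi=(1+\sqrt5)/2$.

| Containment relation | Optimal dimension | Source |
|---|---|---|
| Labeled subgraph | $\binom n2$ | classical; cf. [1, 6] |
| Subgraph | $\varphi^{\binom n2+o(n^2)}$ | Theorem 1 |
| Subgraph, queries with $k\le n/\sqrt2$ vertices | $2^{\binom k2+o(k^2)}$ | Theorem 2 |
| Induced subgraph | $2^{n+o(n)}$ | Theorem 3 |
| Subgraph, with a gap of $\delta$ edges | $2^{\tilde\Theta(n^3/\delta)}$ | Theorem 4 |

The lower bounds assume nothing about the architecture or running time of $F$. They use featureless graphs, so they also hold when features are allowed.

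### 1.2 Related Works

**Order embeddings.** Order embeddings [4] were applied to subgraph matching in NeuroMatch [3], whose training objective aims at exactly the MAS property. Later designs are compared empirically in [5]. Gokhale et al. [16] bound the dimension needed to represent hierarchies by inner products, which is a different test.

**Order dimension.** The smallest MAS dimension of a partial order is its Dushnik–Miller dimension [6]. It has been studied for sets of bounded size [7], for divisibility [8] and for random orders [11]. Füredi and Kahn [9] bounded it through the maximum degree of the comparability graph, and Adiga, Chandran and Mathew [10] through its degeneracy. Our upper bounds for exact containment apply the latter result. We are not aware of an earlier superpolynomial lower bound for unlabeled graphs.

**Proof techniques.** Our main new tool is a product lemma, Lemma 7. It uses a known device from parallel repetition and communication complexity [13, 14]: revealing one of two inputs at each position makes the inputs independent. The product theorem for fractional covers [12] does not apply directly, because an embedding is unconstrained on pairs whose blocks are not all nested. Lemma 11 is a variant of the known robust asymmetry of random graphs [15].

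## 2 Problem Setting

**Notation.** Let $\mathcal G_n$ be the simple graphs with at most $n$ vertices, and let $e(G)$ be the number of edges of $G$. An *embedding* of $G$ in $H$ is an injection $V(G)\to V(H)$ that maps edges to edges. If one exists, we write $G\preceq H$. An embedding is *induced* if it also maps non-edges to non-edges. We put $\varepsilon_n=\log\log n/\sqrt{\log n}$.

**MAS graph functions.** A map $F:\mathcal G_n\to\mathbb R^m$ is *monotone* if $G\preceq H$ implies $F(G)\le F(H)$. Such a map is automatically permutation invariant. It *separates* $(G,H)$ if $F(G)\not\le F(H)$.

For $k\le n$, let $m^*(k,n)$ be the least $m$ for which a monotone map separates all pairs in $\mathcal G_k\times\mathcal G_n$ with $G\not\preceq H$. We write $m^*(n)=m^*(n,n)$, and define $m^*_{\rm ind}(n)$ in the same way using induced embeddings.

**Hard families.** An indexed family of non-contained pairs is *$Q$-hard* if every monotone scalar function separates at most a $1/Q$ fraction of it. Separating the whole family requires at least $Q$ coordinates. All our lower bounds come from hard families.

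**Proofs.** The main text gives proof ideas. Complete proofs are in the appendix.

## 3 The Dimension of MAS Graph Functions

### 3.1 Queries and targets of equal size

A lookup table with one coordinate $\mathbf 1[G\preceq\,\cdot\,]$ for each graph $G$ is MAS, and has dimension $2^{\binom n2-o(n^2)}$. The base of this exponential can be lowered to the golden ratio, and no further.

**Theorem 1 (Subgraph containment).**
$$\varphi^{\binom n2-O(\varepsilon_nn^2)}\;\le\; m^*(n)\;\le\; O(n^2)\,\varphi^{\binom n2}.$$

**Proof idea.** A containment $G\subseteq H$ splits the $N=\binom n2$ vertex pairs into $a$ common edges, $b$ common non-edges, and $c$ edges of $H$ only. With these counts fixed, $H$ has $\binom{a+c}c$ subgraphs and $G$ has $\binom{b+c}c$ supergraphs. For the upper bound it suffices to pay for the smaller number. The worst case is $a=b$, where it equals $\binom{N-a}a$. These binomial coefficients sum to a Fibonacci number, which explains $\varphi$.

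For the lower bound, we cut the adjacency matrices into small blocks and mark a random half of the nested pairs of block patterns. We then add $o(n)$ vertices so that, when all blocks are nested, an embedding exists exactly if some block carries a marked pair. The product lemma shows that one coordinate can separate only a $\varphi^{-N+o(N)}$ fraction of the instances without a marked block.

The upper bound holds, with the same proof, for subsets of an $N$-element set modulo *any* permutation group. Thus vertex relabeling is asymptotically as expensive as a symmetry can be.

### 3.2 Smaller queries

Queries are usually smaller than targets. Let $\psi(x,y)=x\log_2\frac{x+y}x+y\log_2\frac{x+y}y$, extended continuously to $x,y\ge0$. For $\lambda\ge1$, define
$$\eta(\lambda)=\max_{\substack{\alpha,\beta,\gamma\ge0\\ \alpha+\beta+\gamma=1}}\ \min\bigl\{\psi(\alpha,\gamma),\ \psi(\beta,\gamma)+\lambda^2-1\bigr\}.$$

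**Theorem 2 (All size ratios).** Uniformly over $n\ge k$,
$$\log_2m^*(k,n)=\bigl(\eta(n/k)+O(\varepsilon_k)\bigr)\binom k2 .$$
Moreover, $\eta(1)=\log_2\varphi$, and $\eta(\lambda)=1$ if and only if $\lambda\ge\sqrt2$.

**Proof idea.** The target is unrestricted outside the image of the query. This multiplies the number of supergraphs by $2^{\binom n2-\binom k2}$, and the proof of Theorem 1 goes through with the new counts.

### 3.3 Induced subgraphs

Induced containment is much cheaper, although still exponential.

**Theorem 3 (Induced containment).**
$$2^{\,n-O(n\log\log n/\log n)}\le m^*_{\rm ind}(n)\le O(n^2)\,2^n .$$

**Proof idea.** A target has at most $2^n$ induced subgraphs, which gives the upper bound. For the lower bound we build $2^{n-o(n)}$ pairs such that each query occurs in every target except its own.

## 4 Relaxations of MAS Graph Functions

For $|V(G)|\le|V(H)|$, let $\Delta(G,H)$ be the least number of edges whose deletion from $G$ makes it a subgraph of $H$. This is a graph analogue of the asymmetric set distance of [1]. Let $m^*_\delta(n)$ be the least dimension of a monotone map on $\mathcal G_n$ that separates all pairs with $\Delta(G,H)\ge\delta$.

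**Theorem 4 (Approximate containment).** There is $\kappa>0$ such that, for large $n$ and $n\le\delta\le\kappa n^2$,
$$\kappa\,\frac{n^3}\delta\le\log_2m^*_\delta(n)\le O\!\left(\frac{n^3\log^2n}\delta\right).$$

**Proof idea.** A random sample of $\tilde O(n^3/\delta)$ query edges already fails to embed. For the lower bound, we store error-correcting codewords in repeated rows of the adjacency matrix.

A second relaxation in [1] uses *weakly MAS* families. These are monotone for every parameter value, but different parameters may separate different pairs. For labeled graphs, the indicator of a random vertex pair separates $(G,H)$ with constant probability whenever $\Omega(n^2)$ edges of $G$ are missing from $H$. No such guarantee is possible without labels.

**Corollary 5.** Let $n$ be large, let $F(\cdot\,;w):\mathcal G_n\to\mathbb R^m$ be monotone for every $w$, and draw $w$ from any distribution. Then some non-contained pair is separated with probability at most $m\varphi^{-\binom n2+o(n^2)}$. Also, some pair with $\Delta\ge\kappa n^2$ is separated with probability at most $m2^{-n}$.

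*Proof.* For each $w$, the map separates at most an $m/Q$ fraction of a $Q$-hard family. Average over $w$, using the families constructed for Theorems 1 and 4. ∎

## 5 Conclusion and Limitations

Permutation invariance raises the dimension needed for subgraph containment from $\binom n2$ to $\varphi^{\binom n2+o(n^2)}$. The dimension remains exponential for induced containment and under both relaxations above.

These are asymptotic worst-case results, and the error terms decay slowly. The hard instances of Theorems 1, 2 and 4 are dense, so the bounds do not predict performance on molecular datasets. They also do not cover models that align the vertices of the two graphs. Our upper bounds are existence results and do not provide efficient encoders. The logarithmic gap in Theorem 4 remains open.

# Appendix

## A Upper Bounds for Theorems 1–3

We use the following result of [10]. If a partial order has $v\ge2$ elements and its comparability graph is $d$-degenerate, then its dimension is at most $2(d+2)\lceil2e\ln v\rceil$.

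**Lemma 6.** Let $\preceq$ be any reflexive and transitive relation, and let $P,Q$ be finite nonempty subsets of its domain. Form a bipartite graph on disjoint copies of $P$ and $Q$ by joining $G\in P$ to $H\in Q$ when $G\preceq H$. Suppose this graph has an orientation with out-degrees at most $d$, where $d\ge1$. Then a monotone map of dimension $O(d\log(|P|+|Q|))$ separates all non-contained pairs in $P\times Q$.

*Proof.* The bipartite graph is $2d$-degenerate, and it is the comparability graph of an order of height at most two. By [10], there are maps $f:P\to\mathbb R_{>0}^m$ and $f':Q\to\mathbb R_{>0}^m$ of the stated dimension such that $f(G)\le f'(H)$ if and only if $G\preceq H$.

Let $F(X)$ be the coordinatewise maximum of $f(G)$ over all $G\in P$ with $G\preceq X$, and zero if there are none. Then $F$ is monotone. Since $F\ge f$ on $P$ and $F\le f'$ on $Q$, it separates the required pairs. ∎

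**Padding.** For Theorems 1 and 2, one coordinate records the number of vertices. When $|V(G)|\le|V(H)|$, padding $G$ to $k$ vertices and $H$ to $n$ vertices with isolated vertices does not change whether $G\preceq H$. We can therefore take $P$ and $Q$ to be the isomorphism classes on exactly $k$ and exactly $n$ vertices, and evaluate $F$ after padding to $n$ vertices.

**Theorem 1.** Put $N=\binom n2$. Orient a pair $G\preceq H$ away from $H$ if $e(G)+e(H)\le N$, and away from $G$ otherwise. A target with $h$ edges has out-degree at most
$$\sum_{a\le N-h}\binom ha\le\sum_{a=0}^h\binom ha\varphi^{N-h-a}=\varphi^{N-h}(1+\varphi^{-1})^h=\varphi^N .$$
Taking complements gives the same bound for queries. Apply Lemma 6.

**Theorem 2.** We use the standard estimate
$$\frac{2^{\psi(x,y)}}{x+y+1}\le\binom{x+y}x\le2^{\psi(x,y)}, \tag{1}$$
and the fact that $\psi$ is homogeneous of degree one.

We first compute the two values of $\eta$. Since $\varphi^{-2}+\varphi^{-1}=1$, Gibbs' inequality gives $\psi(x,y)\le(2x+y)\log_2\varphi$, with equality when $y=\varphi x$. Averaging the two terms in the minimum gives $\eta(1)\le\log_2\varphi$. Equality holds at $\alpha=\beta$, $\gamma=\varphi\alpha$.

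Next, $\psi(\alpha,\gamma)\le1$, with equality only at $\alpha=\gamma=\frac12$, $\beta=0$. At this point the second term equals $\lambda^2-1$. Hence $\eta(\lambda)=1$ exactly when $\lambda\ge\sqrt2$.

Now put $N=\binom k2$ and $\lambda=n/k$. If $\lambda>2$, the lookup table gives the upper bound. Otherwise, fix one embedding for each pair $G\preceq H$. Give the pair *type* $(a,b,c)$ if $e(G)=a$ and the image of $V(G)$ spans $a+c$ edges and $b$ non-edges of $H$.

A target lies in at most $2^n\binom{a+c}c$ pairs of this type, and a query in at most $\binom{b+c}c2^{\binom n2-N}$. Orient each type away from the side with the smaller bound. Since $\binom n2-N=(\lambda^2-1)N+O(k)$, estimate (1) bounds all out-degrees by $(N+1)^22^{\eta(\lambda)N+O(k)}$. Apply Lemma 6.

**Theorem 3.** Take $P$ and $Q$ to be the isomorphism classes in $\mathcal G_n$, and orient every pair away from its target. The out-degrees are at most $2^n$. Apply Lemma 6. ∎

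## B Lower Bounds for Theorems 1 and 2

### B.1 The product lemma

For a relation $E\subseteq X\times Y$, let $E^L\subseteq X^L\times Y^L$ consist of the pairs of tuples that are related in every position. Call a relation *$t$-thin* if it contains no product $X'\times Y'$ with $|X'|>t$ and $|Y'|>t$.

**Lemma 7.** Let $E_0\subseteq X_0\times Y_0$, where $|X_0|,|Y_0|\le M$. Put $X=X_0^s$, $Y=Y_0^s$ and $E=E_0^s$. Let $R\subseteq E$ be $t$-thin, with $t\ge1$. Given $f:X^L\to\mathbb R$ and $f':Y^L\to\mathbb R$, define
$$S=\{(A,B)\in E^L: f(A)>f'(B)\}.$$
If $S\subseteq R^L$, then
$$|S|\le\bigl((s+1)\,t^2M^{s+1}\bigr)^L .$$

*Proof.* We assign a short record to each $(A,B)\in S$, and show that few pairs share a record. The tuples $A$ and $B$ have $L$ *blocks*, each with $s$ entries. Entries are indexed by $(\ell,i)\in[L]\times[s]$.

*Step 1: products inside $S$.* Fix $(A,B)\in S$. For $\theta\in\{0,\dots,s\}^L$, put $U_\theta=\{(\ell,i):i\le\theta_\ell\}$ and
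$$\begin{aligned}
\mathcal A(\theta)&=\{A':(A',B)\in E^L,\ A'=A\text{ on }U_\theta,\ f(A')\ge f(A)\},\\
\mathcal B(\theta)&=\{B':(A,B')\in E^L,\ B'=B\text{ off }U_\theta,\ f'(B')<f(A)\}.
\end{aligned}$$
A pair $(A',B')$ from these two sets agrees with $(A,B')$ on $U_\theta$ and with $(A',B)$ elsewhere, so it belongs to $E^L$. It also satisfies $f(A')>f'(B')$. Therefore $\mathcal A(\theta)\times\mathcal B(\theta)\subseteq S\subseteq R^L$.

Write $\mathcal A_\ell(\theta)$ and $\mathcal B_\ell(\theta)$ for the projections to block $\ell$. Their product lies in $R$, so
$$|\mathcal A_\ell(\theta)|>t\quad\Longrightarrow\quad|\mathcal B_\ell(\theta)|\le t. \tag{2}$$

*Step 2: the record.* Start from $\theta=0$. As long as some $\ell$ has $|\mathcal A_\ell(\theta)|>t$, raise $\theta_\ell$ by one for the least such $\ell$. A block with $\theta_\ell=s$ has $|\mathcal A_\ell(\theta)|=1$, so the process is well defined and stops. From now on, $\theta$ denotes its final value.

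The record of $(A,B)$ consists of $\theta$, the entries $A_{\ell,i}$ with $i\le\theta_\ell$, and the entries $B_{\ell,i}$ with $i\ge\theta_\ell$. It has at most $s+1$ entries per block. Hence there are at most $((s+1)M^{s+1})^L$ records.

*Step 3: a record leaves at most $t^L$ choices for $A$.* The set
$$\mathcal P=\{A':(A',B)\in E^L,\ A'=A\text{ on }U_\theta\}$$
is determined by the record. Indeed, the relation holds automatically on $U_\theta$, and $B$ is recorded elsewhere.

The stopping rule gives $|\mathcal A(\theta)|\le t^L$. In other words, at most $t^L$ elements of $\mathcal P$ have $f$-value at least $f(A)$. At most $t^L$ elements $A\in\mathcal P$ can have this property, as one sees by considering such an element of smallest $f$-value.

*Step 4: a record and $A$ leave at most $t^L$ choices for $B$.* Together they determine the set $\mathcal Q$ of all $B'$ that agree with the recorded entries of $B$ and satisfy $(A,B')\in S$. We claim that for every $C\subsetneq[L]$ there is $\ell\notin C$ with
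$$\bigl|\{B'_\ell: B'\in\mathcal Q,\ B'=B\text{ on all blocks in }C\}\bigr|\le t. \tag{3}$$

If no block outside $C$ was ever raised, then all these blocks of $B$ are recorded, and (3) is clear. Otherwise, consider the last step that raised a block outside $C$. Call this block $\ell$, and let $\theta'$ be the state just before that step.

For every $j\notin C$ we have $\theta'_j\ge\theta_j-1$. Thus every entry of $B$ off $U_{\theta'}$ is recorded or lies in a block of $C$. Each $B'$ in (3) therefore belongs to $\mathcal B(\theta')$. Since block $\ell$ was raised, $|\mathcal A_\ell(\theta')|>t$, and (2) proves the claim.

Now recover $B$ one block at a time. At each stage, choose the least unknown block for which the elements of $\mathcal Q$ consistent with the known blocks take at most $t$ values, and branch over those values. This rule uses only known information. By (3), it never gets stuck on the branch leading to $B$. The resulting tree has at most $t^L$ nodes at depth $L$.

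Multiplying the bounds from Steps 2–4 proves the lemma. ∎

### B.2 Restricting the images of vertices

**Lemma 8.** Let $P_1,\dots,P_r\subseteq V(G_0)$ and $Q_1,\dots,Q_r\subseteq V(H_0)$. Suppose that $H_0$ has no clique with more than $r$ vertices. Form $G$ from $G_0$ by adding a clique $Z=\{z_1,\dots,z_{r+2}\}$ and vertices $z'_1,\dots,z'_r$, where $z'_i$ is adjacent exactly to $z_1,\dots,z_i$ and to $P_i$. Form $H$ from $H_0$ in the same way, using the sets $Q_i$.

Then $G\preceq H$ if and only if some embedding of $G_0$ in $H_0$ maps every $P_i$ into $Q_i$. The same holds for induced embeddings if the $P_i$ and the $Q_i$ partition the two vertex sets.

*Proof.* Such an embedding of $G_0$ extends by the identity on the added vertices. Under the partition assumption, the extension of an induced embedding is induced.

Conversely, a clique of $H$ containing some $z'_i$ has its other vertices all in $Z$ or all in $H_0$, so it has at most $r+1$ vertices. It follows that $Z$ is the only clique of size $r+2$, and any embedding of $G$ maps $Z$ onto $Z$. The image of $z'_i$ lies outside $Z$ and has at least $i$ neighbors in $Z$, so it is some $z'_j$ with $j\ge i$. Injectivity forces $j=i$. Hence $G_0$ is mapped into $H_0$, and $P_i$ into $Q_i$. ∎

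We refer to the condition "$P_i$ is mapped into $Q_i$" as a *rule*. Imposing $r$ rules costs $2r+2$ vertices.

### B.3 Testing one block by an embedding

**Lemma 9.** Let $1\le s\le s'$. Let $X$ be a set of binary $s\times s$ matrices that all have the same number of ones. Let $Y$ be a set of binary $s'\times s'$ matrices that all have the same number of ones. Let $E$ consist of the pairs $(x,y)$ such that $x$ is entrywise at most the upper-left $s\times s$ corner of $y$.

Fix $T\subseteq E$ and $K\ge2$, and index $L=\binom K2$ blocks by the pairs $i<j$ in $[K]$. There are graphs $G(A)$ for $A\in X^L$ and $H(B)$ for $B\in Y^L$ such that, whenever $(A,B)\in E^L$,
$$G(A)\preceq H(B)\iff(A_{ij},B_{ij})\in T\text{ for some }i<j .$$
They have at most $(s+4)K+O(s'(|T|+1))$ and $(s'+4)K+O(s'(|T|+1))$ vertices, respectively.

*Proof.* A *cell of size $d$* consists of a *handle* adjacent to *members* numbered $0,\dots,d$. To *wire* an ordered pair of cells with a matrix $x$, join member $a\ge1$ of the first cell to member $b\ge1$ of the second whenever $x_{ab}=1$. Also add a *marker* edge from member $0$ of the first cell to member $1$ of the second.

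*The query.* The graph $G_0(A)$ has cells $g_1,\dots,g_K$ of size $s$, and cells $p_*$ and $p_\tau$, $\tau\in T$, of size $s'$.

- Wire $(g_i,g_j)$ with $A_{ij}$ for $i<j$.
- Wire $(p_*,p_\tau)$ with $y$ for each $\tau=(x,y)\in T$.
- Add a vertex $u$ adjacent to the handles of all $p_\tau$.
- Add a vertex $v$ adjacent to the handles of all $g_i$.

*The target.* The graph $H_0(B)$ has cells $h_1,\dots,h_K$, $q_*$ and $q_\tau$, $\tau\in T$, all of size $s'$.

- Wire $(h_i,h_j)$ with $B_{ij}$ for $i<j$.
- Wire $(q_*,q_\tau)$ with $x$ for each $\tau=(x,y)\in T$.
- Join every member of an $h$-cell to every member of a $q$-cell.
- For each $\tau$, add a vertex $u_\tau$ adjacent to all handles except that of $q_\tau$.
- For each $\tau$, add a vertex $v_\tau$ adjacent to the handles of $h_1,\dots,h_K,q_*,q_\tau$.

*The rules.* Members must go to members with the same number. The vertex $u$ must go to some $u_\tau$, and $v$ to some $v_\tau$. Handles must go to handles, as follows.

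| Query cell | Allowed target cells |
|---|---|
| $g_i$ | $h_i$, or any $q$-cell |
| $p_*$ | any $h$-cell |
| $p_\tau$ | $q_\tau$, or any $h$-cell |

There are $r=K+|T|+s'+4$ rules. The graph $H_0(B)$ has a proper coloring with $K+|T|+3$ colors: one for the members of each cell, one for all handles, and one for the remaining vertices. Thus Lemma 8 applies, and gives graphs $G(A)$ and $H(B)$ of the stated sizes.

*Sufficiency.* Suppose $\tau=(A_{ij},B_{ij})\in T$. Map
$$g_i\to q_*,\quad g_j\to q_\tau,\quad p_*\to h_i,\quad p_\tau\to h_j,\quad u\to u_\tau,\quad v\to v_\tau .$$
Map every other $g_{i'}$ to $h_{i'}$, and every other $p_{\tau'}$ to $q_{\tau'}$.

The wirings of $(g_i,g_j)$ and $(p_*,p_\tau)$ are preserved by the choice of $\tau$. Wirings between the other $g$-cells are preserved because $(A,B)\in E^L$. Every remaining wiring lands between an $h$-cell and a $q$-cell, where all members are adjacent. The edges within cells and at $u$ and $v$ are preserved by construction.

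*Necessity.* Consider an embedding that obeys the rules. Each member of the target is adjacent to exactly one handle, so cells are mapped into cells. Both graphs have the same number of cells, and thus the map on cells is a bijection.

By the rules, $q_*$ receives some $g_i$. Let $u$ go to $u_\tau$. Then $p_\tau$ cannot go to $q_\tau$, so $q_\tau$ receives some $g_j$. This forces $v$ to go to $v_\tau$, and hence no other $q$-cell receives a $g$-cell. All other $g_{i'}$ therefore go to $h_{i'}$, and all other $q_{\tau'}$ receive $p_{\tau'}$. The cells $p_*$ and $p_\tau$ occupy $h_i$ and $h_j$ in some order.

In a wired pair, member $0$ of the second cell has no neighbor in the first cell. The marker thus prevents a wired pair from being mapped to a wired pair in reverse order. Applied to $g_i,g_j$, this gives $i<j$. Applied to $p_*,p_\tau$, it gives $p_*\to h_i$ and $p_\tau\to h_j$.

Writing $\tau=(x,y)$, we obtain $A_{ij}\le x$ and $y\le B_{ij}$ entrywise. The numbers of ones agree in both cases, so $(A_{ij},B_{ij})=\tau$. ∎

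### B.4 Completing the proof

Theorem 1 is the case $k=n$. Since $m^*(k,n)$ is nondecreasing in $n$ and $\eta=1$ on $[2,\infty)$, we may assume that $\lambda=n/k\le2$. Let $k$ be large, and set
$$s=\left\lfloor\tfrac14\sqrt{\log_2k}\right\rfloor,\qquad s'=\lfloor\lambda s\rfloor,\qquad\sigma=\left\lfloor\frac{s'^2-s^2}s\right\rfloor=(\lambda^2-1)s-O(1).$$

*The blocks.* Let $(\alpha,\beta,\gamma)$ attain $\eta(\lambda)$. Choose nonnegative integers $a,b,c$ with sum $s$, within $2$ of $s\alpha,s\beta,s\gamma$, respectively.

Let $X_0$ be the binary vectors of length $s$ and weight $a$. Let $Y_0$ be the pairs consisting of a binary vector of length $s$ and weight $a+c$, and a binary vector of length $\sigma$ and weight $\lfloor\sigma/2\rfloor$. Put $(x,y)\in E_0$ if $x$ is entrywise at most the first vector of $y$.

Let $M=\max(|X_0|,|Y_0|)\le2^{4s}$ and $D=|E_0|/M$. The relation $E_0$ is biregular, so $D$ is the smaller of its two degrees. By (1),
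$$D=\min\left\{\binom{a+c}c,\ \binom{b+c}c\binom\sigma{\lfloor\sigma/2\rfloor}\right\}\ge2^{\eta(\lambda)s-O(\log s)}. \tag{4}$$
Here we used that changing the arguments of $\psi$ by $O(1)$ within $[0,s]$ changes its value by $O(\log s)$.

View each element of $X=X_0^s$ as an $s\times s$ matrix with the given rows. View each element of $Y=Y_0^s$ as an $s'\times s'$ matrix. Its first vectors form the rows of the upper-left corner, its second vectors fill $s\sigma$ fixed positions outside that corner, and all other entries are zero. Then $X$, $Y$ and $E=E_0^s$ are as in Lemma 9.

*A large thin relation.* Put $t=5s^2$, so that $|X||Y|\le2^t\le\sqrt k$. Include each element of $E$ in $R$ independently with probability $\frac12$. The expected number of $(t+1)\times(t+1)$ products in $R$ is at most
$$2^{t(t+1)}\,2^{-(t+1)^2}<\tfrac12 .$$
Also, $|R|\ge|E|/2$ with probability at least $\frac12$. We can therefore fix a $t$-thin $R$ with $|R|\ge(MD)^s/2$.

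*The hard family.* Apply Lemma 9 with $T=E\setminus R$ and $K=\lfloor(k-C_0s\sqrt k)/(s+4)\rfloor$, where $C_0$ is a large absolute constant. Since $s'+4\le\lambda(s+4)$, we have $G(A)\in\mathcal G_k$ and $H(B)\in\mathcal G_n$. Moreover,
$$Ls^2=(1-O(1/s))\binom k2. \tag{5}$$

Among the pairs $(A,B)\in E^L$, those with $G(A)\not\preceq H(B)$ are exactly the elements of $R^L$. For a monotone scalar function $F$, put $f(A)=F(G(A))$ and $f'(B)=F(H(B))$. Monotonicity gives $S\subseteq R^L$ in Lemma 7. The family indexed by $R^L$ is therefore $Q$-hard, with
$$Q=\left(\frac{D^s}{2(s+1)t^2M}\right)^L .$$
By (4) and (5),
$$\log_2Q\ge L\bigl(\eta(\lambda)s^2-O(s\log s)\bigr)\ge\bigl(\eta(\lambda)-O(\varepsilon_k)\bigr)\binom k2 .\qquad∎$$

## C Lower Bound for Theorem 3

We use the standard example of Dushnik and Miller [6]. It applies to both containment relations.

**Lemma 10.** Suppose that $G_A$ is contained in $H_B$ exactly when $A\ne B$, for $A,B$ in an index set $I$. Then the pairs $(G_A,H_A)$ form an $|I|$-hard family.

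*Proof.* If a monotone scalar function $F$ separated the pairs for two indices $A\ne B$, then
$$F(G_A)>F(H_A)\ge F(G_B)>F(H_B)\ge F(G_A),$$
which is impossible. ∎

Put $s=2\lfloor\frac14\log_2n\rfloor$, and let $X$ be the family of subsets of $[s]$ of size $s/2$. For $A,B\in X^K$ we define vertex-colored graphs.

*The query.* The graph $G_0(A)$ is a tree with root $u$ and paths $u,v_i,w_i$ for $i\in[K]$. The vertex $w_i$ has one leaf of color $j$ for each $j\in A_i$. The root and each $v_i$ have their own new colors, and all $w_i$ share one more color.

*The target.* The graph $H_0(B)$ has the following vertices:

- vertices $u_1,\dots,u_K$ with the root color;
- vertices $v_i$ and $v_i'$ with the color of $v_i$, for each $i$;
- vertices $w_i$ for $i\in[K]$ and $w_x$ for $x\in X$, with the color of the $w_i$.

Each $w_i$ has its own leaves of all $s$ leaf colors, and each $w_x$ has its own leaves of the colors in $x$. Join $u_i$ to $v_i'$ and to every $v_j$ with $j\ne i$. Join $v_i$ to $w_i$, and join $v_i'$ to every $w_x$ with $x\ne B_i$.

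A color-preserving embedding sends $u$ to some $u_i$. It must then send $v_i$ to $v_i'$, and $w_i$ to some $w_x$ with $x\ne B_i$. The leaves force $A_i=x$, so $A\ne B$. Conversely, if $A_i\ne B_i$, make these choices with $x=A_i$, and send every other branch to $v_j,w_j$ and the matching leaves. This embedding is induced.

The target is bipartite, so Lemma 8 removes the colors using $K+s+2$ rules. The resulting graphs have at most $(s+6)K+O(s\sqrt n)$ vertices. Take the largest $K$ for which this is at most $n$. Lemma 10 gives
$$m^*_{\rm ind}(n)\ge\left(\frac{2^s}{s+1}\right)^K=2^{\,n-O(n\log s/s)}.\qquad∎$$

## D Proof of Theorem 4

### D.1 Upper bound

Suppose $\Delta(G,H)\ge\delta$. Sample $q=\lceil n^3\ln n/\delta\rceil$ edges of $G$, independently and uniformly. A fixed injection preserves all of them with probability at most
$$(1-\delta/n^2)^q\le n^{-n}<1/n!.$$
Hence some subgraph $G'$ of $G$ with at most $q$ edges does not embed in $H$. It suffices to use the coordinates $\mathbf 1[G'\preceq\,\cdot\,]$ for all $G'\in\mathcal G_n$ with at most $q$ edges. There are at most $(n+1)n^{2q}$ of them.

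### D.2 Robust restrictions on vertex images

Let $\nu$ be a large multiple of $12$. Take $\nu$ vertices called *rows*, $\nu$ vertices called *columns*, and a set $Z=Z_{\rm row}\sqcup Z_{\rm col}$ whose two parts each have $6\nu$ vertices. A pair is *free* if it lies inside $Z$, joins a row to $Z_{\rm row}$, or joins a column to $Z_{\rm col}$. Let $\Gamma$ be a graph on these vertices whose edges are free pairs.

Form $\Gamma^+$ by adding $\nu$ *spare rows*, $\nu$ *spare columns*, and the following *forced* edges:

- from every spare row to all of $Z_{\rm row}$;
- from every spare column to all of $Z_{\rm col}$;
- between every two of the $4\nu$ vertices outside $Z$.

An injection $\pi:V(\Gamma)\to V(\Gamma^+)$ *misplaces* $v$ if $\pi(v)\ne v$, unless $v$ is a row sent to a spare row or a column sent to a spare column. It *breaks* an edge if it maps that edge to a non-edge.

**Lemma 11.** For large $\nu$, there is a choice of $\Gamma$ such that every injection that misplaces $\mu$ vertices breaks at least $\min(\mu,\nu)\,\nu/48$ edges.

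*Proof.* Include each free pair independently with probability $\frac12$. Given $\pi$, let $J$ be the set of misplaced vertices of $Z$ if there are more than $\nu$ of them. Otherwise, let $J$ be the set of all misplaced vertices. Then $|J|\ge\min(\mu,\nu)$, and $\pi|_J$ determines $\pi$ on $J\cup Z$.

For each $v\in J$, there are at least $\nu$ vertices $z\in Z$ such that $p=\{v,z\}$ is free, $\pi(p)\ne p$, and $\pi(p)$ is not forced:

- If $v\in Z$, exclude at most $4\nu$ vertices mapped outside $Z$, at most $6\nu$ further vertices that give a forced pair, and the vertices $v,\pi(v)$. At least $2\nu-2\ge\nu$ remain.
- If $v$ is a row, then at least $5\nu$ vertices of $Z_{\rm row}$ are fixed by $\pi$. All of them work, since $\pi(v)$ is neither $v$ nor a spare row. Columns are treated in the same way.

This gives at least $|J|\nu/2$ distinct pairs. Each is a broken edge with probability at least $\frac14$, and this event depends only on $p$ and $\pi(p)$. By injectivity, each event shares a random variable with at most two others. We can therefore select at least $|J|\nu/6$ mutually independent events.

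By Hoeffding's inequality, fewer than $|J|\nu/48$ of them occur with probability at most $e^{-|J|\nu/192}$. There are at most $(16\nu)^{2j}$ choices of $(J,\pi|_J)$ with $|J|=j$. For large $\nu$,
$$\sum_{j\ge1}(16\nu)^{2j}e^{-j\nu/192}<1 ,$$
so a suitable $\Gamma$ exists. ∎

### D.3 Lower bound

Set $\nu=12\lfloor n/192\rfloor$, so that $\Gamma^+$ has at most $n$ vertices, and fix $\Gamma$ from Lemma 11. Put $g=\lceil576\,\delta/\nu\rceil$. Then $g=O(\delta/n)$, and $g\le\nu$ if $\kappa$ is small enough. Partition the rows into $\ell=\lfloor\nu/g\rfloor$ *bundles*, each of size at least $g$.

Let $\mathcal C$ be a maximal family of sets of $\nu/2$ columns with pairwise intersections of size at most $\nu/3$. By Hoeffding's inequality for sampling without replacement, a random set of $\nu/2$ columns meets a fixed one in more than $\nu/3$ columns with probability at most $e^{-\nu/36}$. Maximality gives $|\mathcal C|\ge e^{\nu/36}$.

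For $A,B\in\mathcal C^\ell$, define two graphs.

- Obtain $G(A)$ from $\Gamma$ by joining each row of bundle $i$ to the columns in $A_i$.
- Obtain $H(B)$ from $\Gamma$ by joining each row of bundle $i$ to the columns outside $B_i$. Then add $\nu-g$ spare rows and $\nu/3$ spare columns, with all their forced edges to the vertices present.

Note that $H(B)$ is a subgraph of $\Gamma^+$.

Suppose $A_i\ne B_i$. Fix $Z$ and $g$ rows of bundle $i$, and send the other rows to spare rows. Send the columns in $A_i\cap B_i$ to spare columns, and fix the remaining columns. This embeds $G(A)$ in $H(B)$.

Now consider any injection from $G(A)$ to $H(A)$. If it misplaces at least $g/12$ vertices, then it breaks at least $g\nu/576$ edges by Lemma 11. Otherwise, it fixes at least $g/2$ rows and at least $2\nu/3-\nu/12=7\nu/12$ columns. Each fixed row is then adjacent in $G(A)$ to at least $\nu/12$ fixed columns, and all these edges are broken. In both cases,
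$$\Delta(G(A),H(A))\ge g\nu/576\ge\delta .$$

By Lemma 10, these pairs form a $Q$-hard family with
$$Q=|\mathcal C|^\ell=2^{\Omega(\nu^2/g)}=2^{\Omega(n^3/\delta)}.$$
Decreasing $\kappa$ if necessary completes the proof. ∎
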